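# A Short Proof of the Regret Bound for Interconnected Neural Linear UCB

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interconnected neural-linear UCB alternates between learning a representation offline and running a linear bandit on it online. Chen, Xie, Liu and Zhao bound the regret of its master algorithm in terms of the errors of the learned representations. Existing analyses of such misspecified bandits carry the error through every level of arm elimination. In this paper, we give a short, self-contained proof that does not. If the error of an iteration exceeds an explicit threshold, the trivial regret bound suffices. Otherwise, one Chernoff bound shows that the error and the ridge bias together cost only a constant factor in the failure probability of the algorithm's own confidence intervals. Markov's inequality then controls the number of failures. The proof keeps the prescribed exploration parameter and success probability, and gives a slightly stronger bound with explicit constants.

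**Keywords:** Contextual bandits · Upper confidence bound · Misspecification · Regret bound

## 1 Introduction

A linear contextual bandit algorithm can be applied to non-linear rewards by running it on learned features. The InLUCB framework of Chen et al. [3] does so in $N$ iterations. Each iteration plays $T$ steps of a $K$-armed bandit with a frozen $p$-dimensional representation, and then retrains the representation. Their main theorem concerns the master algorithm SupInLUCB. It states that, with $\alpha=\sqrt{\frac12\ln\frac{2NTK}{\delta}}$ and with probability at least $1-\delta$, the regret is

$$O\left(\Big(N+T\sum_{n=1}^N\epsilon_n\Big)\sqrt{Tp\ln^3\big(NTK\ln(T)/\delta\big)}\right),\tag{1}$$

where $\epsilon_n$ is the error of the representation used in iteration $n$.

A proof of Eq. (1) faces two difficulties. First, the rewards are only approximately linear in the learned features, so the algorithm may eliminate the best arm. The known remedy [12,13] adds an error term to the confidence bounds, controls that term through the number of samples at each level, and tracks how the best surviving arm deteriorates from level to level. Second, the prescribed $\alpha$ is small. The usual estimate [4] gives a confidence radius with multiplier $\alpha+1$, whereas the algorithm uses $\alpha$. Nor does $\alpha$ leave room for a union bound over the levels.

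**Contributions.** This paper proves Eq. (1) by one argument that handles both difficulties. **(1)** We observe that only iterations with $\epsilon_n\le 1/(4\alpha\sqrt T)$ need any analysis (see Sect. 5). **(2)** In these iterations, we show that the unmodified intervals cover a fixed linear model, at a constant-factor cost in failure probability (see Lemma 1). The elimination argument then involves no misspecification at all. **(3)** We count the steps at which an interval fails instead of excluding them. This yields Eq. (1) at the prescribed $\alpha$, in a slightly stronger form (see Theorem 1). Beyond elementary linear algebra and probability, the proof uses only Hoeffding's lemma.

## 2 Related Work

**Linear Contextual Bandits.** Auer [2] introduced the division of samples into levels, which makes the rewards within a level conditionally independent. Chu et al. [4] combined it with ridge regression to obtain SupLinUCB. The independence property and the elimination argument below are theirs, and we reprove both. For the former we use the standard device of drawing rewards in advance [9]. Our bound on the size of a level is the familiar determinant argument [1] in its counting form [5,13]. Allowing intervals to fail also has precedents. Li et al. [10] charge failures in expectation, and Mandl and Kekkonen [11] apply Markov's inequality to the regret from failed intervals in Gaussian process bandits.

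**Misspecified Rewards.** The closest earlier analysis is that of Takemura et al. [12]. For a SupLinUCB-type algorithm with unknown approximation error $\epsilon$, they obtain regret $\widetilde O(\sqrt{pT\log K}+\epsilon\sqrt p\,T)$. Zhang et al. [13] and Hu et al. [7] give related analyses for gap-dependent and non-stationary problems. We borrow two routine steps from this literature: bounding the misspecification bias by the Cauchy–Schwarz inequality, and comparing with the best arm of the linear model at a cost of $2\epsilon$ per step. What we add is the threshold on $\epsilon_n$ and the tail calculation of Lemma 1, which together replace the level-by-level treatment of the error.

## 3 Problem Formulation and Background

**Problem Setting.** Let $N\ge1$, $T,K\ge2$ and $\delta\in(0,1)$. (For $K=1$ there is no regret, and for $T=1$ Eq. (1) is undefined.) We suppress the iteration index where possible. At step $t$, the agent sees a context $\mathbf x_{t,a}\in\mathbb R^d$ for each arm $a\in[K]$ and plays an arm $a_t$. As in [3], the rewards are

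$$r_{t,a}=g(\mathbf x_{t,a})+\xi_t\in[0,1],\qquad g(\mathbf x)=f_\star^\top(\mathbf x)\boldsymbol\theta_\star\in[0,1],$$

where $f_\star\colon\mathbb R^d\to\mathbb R^p$ and $\boldsymbol\theta_\star\in\mathbb R^p$ are unknown and $\|\boldsymbol\theta_\star\|\le1$. All norms are Euclidean. If $a_t^*$ maximises $g(\mathbf x_{t,a})$, the regret of the step is

$$\Delta_t\triangleq r_{t,a_t^*}-r_{t,a_t}=g(\mathbf x_{t,a_t^*})-g(\mathbf x_{t,a_t})\in[0,1].$$

The regret of iteration $n$ is $R_{n,T}\triangleq\sum_{t=1}^T\Delta_t$, and the total regret is $R\triangleq\sum_{n=1}^N R_{n,T}$.

**Learned Representations.** Iteration $n$ uses a map $f_{n-1}\colon\mathbb R^d\to\mathbb R^p$ trained on earlier data. Define the *latent features*, their *linear values* and the *offline error* by

$$\mathbf z_{t,a}\triangleq f_{n-1}(\mathbf x_{t,a}),\qquad m_{t,a}\triangleq\mathbf z_{t,a}^\top\boldsymbol\theta_\star,\qquad \epsilon_n\triangleq\sup_{\mathbf x}\big|f_{n-1}^\top(\mathbf x)\boldsymbol\theta_\star-g(\mathbf x)\big|.$$

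Thus $|m_{t,a}-g(\mathbf x_{t,a})|\le\epsilon_n$.

We make explicit two conventions of the framework [2,4] on which [3] builds. The features given to the linear bandit are normalised: $\|\mathbf z_{t,a}\|\le1$. Also, the contexts of an iteration do not react to the noise of that iteration. Formally, let $\mathcal H_n$ consist of the history before iteration $n$, the map $f_{n-1}$ and all contexts of iteration $n$. Given $\mathcal H_n$, the variables $\xi_1,\dots,\xi_T$ are independent with mean zero. Appendix B explains why these conventions are needed.

## 4 The SupInLUCB Algorithm

Chen et al. obtain SupInLUCB by applying Auer's construction to the online process of InLUCB, which is LinUCB restarted in each iteration on the latent features. Their pseudocode and proof are in appendices that were not available to us. Algorithm 1 therefore writes out the construction in the standard form of [4], whose result they recover as their linear special case. Appendix B shows that the proof also covers versions with wider intervals.

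**Online Exploration.** There are $S\triangleq\lceil\log_4T\rceil$ levels. Let $\Psi_t^s$ be the set of steps of the current iteration stored at level $s$ before step $t$, and let $\Psi^s$ be this set at the end of the iteration. Write $\mathbf z_\tau=\mathbf z_{\tau,a_\tau}$ and $r_\tau=r_{\tau,a_\tau}$. For all $s\in[S]$, $t\in[T]$ and $a\in[K]$, define

$$\mathbf A_t^s\triangleq\mathbf I_p+\sum_{\tau\in\Psi_t^s}\mathbf z_\tau\mathbf z_\tau^\top,\qquad \hat r_{t,a}^s\triangleq\mathbf z_{t,a}^\top(\mathbf A_t^s)^{-1}\sum_{\tau\in\Psi_t^s}\mathbf z_\tau r_\tau,$$

$$w_{t,a}^s\triangleq\alpha\sqrt{\mathbf z_{t,a}^\top(\mathbf A_t^s)^{-1}\mathbf z_{t,a}},\qquad u_{t,a}^s\triangleq\hat r_{t,a}^s+w_{t,a}^s.$$

> **Algorithm 1.** SupInLUCB, iteration $n$
>
> Start with all levels empty. At each step $t=1,\dots,T$, set the active set $C\leftarrow[K]$. For $s=1,2,\dots$, until an arm is played, apply the first rule whose condition holds.
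>
> 1. *Exploit.* If $w_{t,a}^s\le1/\sqrt T$ for all $a\in C$, play an arm of $C$ with the largest $u_{t,a}^s$. Do not store $t$ at any level.
> 2. *Prune.* If $w_{t,a}^s\le2^{-s}$ for all $a\in C$, set $C\leftarrow\{a\in C: u_{t,a}^s\ge\max_{b\in C}u_{t,b}^s-2^{1-s}\}$.
> 3. *Explore.* Otherwise, play an arm $a\in C$ with $w_{t,a}^s>2^{-s}$ and store $t$ at level $s$.
>
> After step $T$, train $f_n$.

The explored arm is selected by any fixed rule that sees only $C$ and the widths. Since $2^{-S}\le1/\sqrt T$, an arm is played by level $S$.

**Offline Representation Learning.** In [3], $f_n$ is fitted by minimising a squared loss. The analysis below holds for any training procedure.

## 5 Regret Analysis

Call iteration $n$ *accurate* if

$$4\alpha\sqrt T\,\epsilon_n\le1.\tag{2}$$

This property is determined by $\mathcal H_n$. Any other iteration satisfies

$$R_{n,T}\le T\le4\alpha T^{3/2}\epsilon_n,\tag{3}$$

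which is already within its share of Eq. (1). It remains to treat the accurate iterations, where we compare the predictions with the linear values $m_{t,a}$. This gives the following form of [3, Theorem 1]. The proof is in Appendix A.

**Theorem 1.** *Run* SupInLUCB *with $\alpha=\sqrt{\frac12\ln\frac{2NTK}{\delta}}$, and let $\ell\triangleq\log_2(1+T)$. With probability at least $1-\delta$,*

$$R\le31\,\alpha\ell N\sqrt{Tp}+4\alpha T^{3/2}\sum_{n=1}^N\epsilon_n.\tag{4}$$

*In particular, Eq. (1) holds with an absolute implied constant.*

*Remark 1.* The first term of Eq. (4) is at most of the order of the first term of Eq. (1). The second improves on its counterpart by a factor of order $\sqrt p\,\ln(NTK\ln(T)/\delta)$. For $N=1$ and $\epsilon_1=0$, we recover the bound of [4].

*Remark 2.* The level-by-level analysis, as laid out in [13], is a chain of four estimates. The size of a level bounds the bias of its predictions. The bias bounds the accumulated loss of the best surviving arm, and that loss enters the gap bound for the other survivors. In our proof, the confidence bound uses no estimate of the level sizes, no interval is enlarged, and no loss accumulates. The longer route does give the algorithm of [12] a better dependence on the error when $p\ll T$. Eq. (1) does not require that dependence, and we do not claim it.

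## 6 Conclusion

We gave a short proof of the regret bound of SupInLUCB at its prescribed exploration parameter. A large offline error pays for its whole iteration, and a small one costs only a constant factor in a failure probability. What remains is one comparison of upper confidence bounds and one determinant estimate.

## Appendix A: Proof of Theorem 1

Since $T,K\ge2$, we have $\alpha\ge1$ and $S\le\ell$. We use Hoeffding's lemma [6]: if $Y$ takes values in an interval of length $b$, then $\mathbb E\,e^{\lambda(Y-\mathbb EY)}\le e^{\lambda^2b^2/8}$ for all real $\lambda$.

**Lemma 1.** *If iteration $n$ is accurate, then for all $s,t,a$,*

$$\Pr\big(|\hat r_{t,a}^s-m_{t,a}|>w_{t,a}^s\ \big|\ \mathcal H_n\big)\le2e^{3-2\alpha^2}=\frac{e^3\delta}{NTK}.$$

*Proof.* Condition on $\mathcal H_n$, and draw independent copies $\xi^0,\dots,\xi^S$ of the noise sequence. At step $\tau$, use $\xi_\tau^j$ if the step is stored at level $j$, and $\xi_\tau^0$ if it is not stored. The arm and the level are chosen before the reward is seen, so the law of the run is unchanged.

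Whether a step is stored at one of the levels $1,\dots,s$, and with which level and arm, depends only on the predictions below level $s$ and the widths up to level $s$. Widths depend only on features. By induction over the steps, all these choices are therefore functions of $\xi^1,\dots,\xi^{s-1}$. Condition on these copies too. Now $\Psi_t^s$ and its features are fixed, and its rewards $r_\tau$ are independent, lie in $[0,1]$ and satisfy $|\mathbb E r_\tau-\mathbf z_\tau^\top\boldsymbol\theta_\star|\le\epsilon_n$.

Write $\mathbf A=\mathbf A_t^s$, $\mathbf z=\mathbf z_{t,a}$ and $X=\hat r_{t,a}^s-m_{t,a}$. The case $\mathbf z=\mathbf 0$ is trivial. Both $X$ and the width scale with $\mathbf z$, so we may assume $\mathbf z^\top\mathbf A^{-1}\mathbf z=1$, which makes the width $\alpha$. Put $\mathbf v=\mathbf A^{-1}\mathbf z$ and $c_\tau=\mathbf v^\top\mathbf z_\tau$ for $\tau\in\Psi_t^s$. Then $\mathbf z=\mathbf A\mathbf v=\mathbf v+\sum_\tau c_\tau\mathbf z_\tau$. Taking inner products with $\mathbf v$ and with $\boldsymbol\theta_\star$ gives

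$$\sum_\tau c_\tau^2=1-\|\mathbf v\|^2,\qquad X=\sum_\tau c_\tau\big(r_\tau-\mathbf z_\tau^\top\boldsymbol\theta_\star\big)-\mathbf v^\top\boldsymbol\theta_\star.$$

By Cauchy–Schwarz, $|\mathbb EX|\le\epsilon_n\sqrt T+\|\mathbf v\|$, so Eq. (2) gives $4\alpha|\mathbb EX|\le1+4\alpha\|\mathbf v\|$. Applying Hoeffding's lemma to each $c_\tau r_\tau$, we obtain for either sign

$$\begin{aligned}\Pr(\pm X>\alpha)\le e^{-4\alpha^2}\,\mathbb E\,e^{\pm4\alpha X}&\le\exp\Big(-4\alpha^2+1+4\alpha\|\mathbf v\|+2\alpha^2\big(1-\|\mathbf v\|^2\big)\Big)\\&=\exp\Big(3-2\alpha^2-2\big(1-\alpha\|\mathbf v\|\big)^2\Big)\le e^{3-2\alpha^2}.\qquad\square\end{aligned}$$

Call step $t$ *good* if $|\hat r_{t,a}^s-m_{t,a}|\le w_{t,a}^s$ for all $s\in[S]$ and $a\in[K]$, and *bad* otherwise.

**Lemma 2.** *A good step $t$ has $\Delta_t\le2\epsilon_n+2/\sqrt T$ if it exploits, and $\Delta_t\le2\epsilon_n+8\cdot2^{-s}$ if it is stored at level $s$.*

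*Proof.* Drop the index $t$. Let $a^\circ$ maximise $m_a$ over $[K]$, and put $G_a=m_{a^\circ}-m_a$, so that $\Delta_t\le2\epsilon_n+G_{a_t}$. Consider a level at which $a^\circ$ is active and all active widths are at most $h$, and let $U=\max_{a\in C}u_a$. Then $u_a-m_a\in[0,2h]$ for every $a\in C$, and hence $U-m_{a^\circ}\in[0,2h]$. Subtracting,

$$\big|(U-u_a)-G_a\big|\le2h\qquad(a\in C).\tag{5}$$

Pruning at level $j$ has $h=2^{-j}$ and keeps the arms with $U-u_a\le2h$. By Eq. (5) it keeps $a^\circ$, which is thus always active, and every survivor has $G_a\le4\cdot2^{-j}$. Taking $j=s-1$ proves the claim for a step stored at level $s\ge2$. For $s=1$, use $\Delta_t\le1$. An exploited arm has $u_a=U$, so Eq. (5) with $h=1/\sqrt T$ gives $G_a\le2/\sqrt T$. $\square$

**Lemma 3.** *In every iteration, $\sum_{s=1}^S2^{-s}|\Psi^s|\le\alpha\ell\sqrt{Tp}$.*

*Proof.* Let $\gamma=4^{-s}/\alpha^2\le1$. Storing a feature $\mathbf z$ at level $s$ multiplies the determinant of that level's matrix $\mathbf A$ by $1+\mathbf z^\top\mathbf A^{-1}\mathbf z>1+\gamma\ge2^\gamma$. The determinant starts at $1$. It never exceeds $(1+T)^p$, because every eigenvalue is at most $1+T$. Hence $4^{-s}|\Psi^s|\le\alpha^2p\ell$. The levels are disjoint, so Cauchy–Schwarz gives

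$$\Big(\sum_s2^{-s}|\Psi^s|\Big)^2\le\sum_s|\Psi^s|\cdot\sum_s4^{-s}|\Psi^s|\le T\cdot S\alpha^2p\ell\le\alpha^2\ell^2Tp.\qquad\square$$

*Proof of Theorem 1.* Let $B_n$ be the number of bad steps in iteration $n$ if it is accurate, and let $B_n=0$ otherwise. A bad step costs at most $1$. By Lemmas 2 and 3, an accurate iteration therefore has

$$R_{n,T}\le B_n+2T\epsilon_n+2\sqrt T+8\alpha\ell\sqrt{Tp}.$$

Together with Eq. (3), this shows that every iteration satisfies

$$R_{n,T}\le B_n+4\alpha T^{3/2}\epsilon_n+10\,\alpha\ell\sqrt{Tp}.\tag{6}$$

Summing Lemma 1 over all $n,t,s,a$ gives $\mathbb E\sum_nB_n\le e^3S\delta\le21\ell\delta$. By Markov's inequality, $\sum_nB_n\le21\ell$ with probability at least $1-\delta$. On this event, summing Eq. (6) over $n$ proves Eq. (4).

Finally, let $L=\ln(NTK\ln(T)/\delta)\ge\ln(4\ln2)>1$. Then $2\alpha^2=L+\ln(2/\ln T)\le3L$ and $\ell\le3\alpha^2$. Thus $\alpha\le\alpha\ell=O(L^{3/2})$, and Eq. (1) follows. $\square$

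## Appendix B: Variants and Conventions

This appendix is not used in the proof of Theorem 1.

**Wider Intervals.** Suppose iteration $n$ computes its widths with a multiplier $\alpha_n\ge\alpha$ determined by $\mathcal H_n$. The proof of Lemma 1 still bounds the probability of leaving the narrower interval with multiplier $\alpha$. Lemma 2 is unchanged, and Lemma 3 holds with $\alpha_n$. So Eq. (4) holds with $\sum_n\alpha_n$ in place of $\alpha N$. Eq. (1) follows whenever $\alpha_n=O(\alpha(1+T\epsilon_n))$, for example when $\alpha_n=\alpha+1$.

**Arm-Dependent Noise.** If each arm has its own noise, copy the whole noise vectors in Lemma 1. The proof then bounds the sum of the gaps in $g$. Applying Markov's inequality at $42\ell$ lowers its failure probability to $\delta/2$. The realised regret differs from this sum by $NT$ martingale differences, each with conditional range of length at most $2$. By the Azuma–Hoeffding inequality, their total exceeds $x$ with probability at most $e^{-x^2/(2NT)}$. For $x=2\alpha\sqrt{NT}$ this is at most $\delta/2$, so Eq. (1) again holds with probability at least $1-\delta$.

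**The Two Conventions.** Some bound on the learned features is necessary. Take $N=1$, $K=p=2$ and $\boldsymbol\theta_\star=(1,0)$, and let the first coordinate of $f_0$ equal $g$, so that $\epsilon_1=0$. At step $t$, give arm 1 the feature $(1,0)$ and reward $1$, and give arm 2 the feature $(0,2^t)$ and reward $0$. The level-1 width of arm 2 always exceeds $1$, so every step explores at level 1. Arm 1 can be explored there at most $4\alpha^2$ times, so the regret is at least $T-4\alpha^2$.

As for the contexts, Jin [8] shows that if they may adapt to the history at every step, then every algorithm has worst-case expected regret $\Omega(K^{1/4}\sqrt{pT})$ for $2\le K\le p$ and $T\ge p^2$. This holds already for exactly linear rewards with Gaussian noise.
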